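# Mean estimation below the MCMC asymptotic variance, by a flow variance approach: FlowProbe

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a bound $T$ on the relaxation time, the DynaMITE algorithm of Cousins, Haddadan and Upfal estimates the stationary mean of a function of range $R$ to within $\varepsilon$ in $\tilde O(TR/\varepsilon+v_{\rm asy}/\varepsilon^2)$ transitions. Here $v_{\rm asy}$ is the variance in the Markov chain central limit theorem. We show that the leading term can be lowered if the estimator may restart the chain from states it has already visited.

We introduce the *flow variance* $v_\star\le v_{\rm asy}$, the value of an $\ell_1$ flow problem, which can be bounded without reference to the relaxation time. For every finite reversible chain, the optimal number of transitions is asymptotic to $2v_\star\ln(1/\delta)/\varepsilon^2$ as $\varepsilon\to0$ and then the failure probability $\delta\to0$. The constant $v_\star$ can be far smaller than even the optimal variance of weighted ensemble methods.

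We also give a finite-sample algorithm, FlowProbe. Its bound is never worse than that of DynaMITE, and it competes with every flow defined on a given partition of the state space. Apart from the warm start, the bound does not involve the number of states. For the majority function of the low-temperature Curie–Weiss model on $n$ spins, it reduces $e^{\Gamma n}/\varepsilon^2$ to $e^{\Gamma n}/\varepsilon+1/\varepsilon^2$, up to factors polynomial in $n$ and $\log(1/\varepsilon)$.

## 1 Introduction

Let $f:S\to[0,R]$, and let $\pi$ be a distribution on $S$ that is accessible only by simulating a Markov chain. The task is to estimate $\mu=\mathbb E_\pi f$ with a rigorous error guarantee, using as few transitions as possible. Guarantees of this kind rest on a mixing bound, and the available bounds are often loose.

Cousins, Haddadan and Upfal [CHU20] showed that a loose bound need only affect a term of order $1/\varepsilon$. Their term of order $1/\varepsilon^2$ is governed by the asymptotic variance, which is the right benchmark for the average of a trace. It can still be as large as the true relaxation time.

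A program that simulates a chain can also draw several successors of one state, at a price of one transition each. This leads to the following question.

*How many transitions does mean estimation require when the estimator chooses where to spend them, and must the relaxation time appear in the leading term at all?*

We determine the leading term exactly. The relaxation time need not appear in it.

### 1.1 Preliminaries

Throughout, $S$ is finite and $P$ is an ergodic reversible chain with stationary law $\pi$. Laziness is not assumed. We write
$$\pi(g)=\mathbb E_\pi g,\qquad v_\pi=\mathrm{Var}_\pi f,\qquad Q(x,y)=\pi(x)P(x,y).$$
The inner products weighted by $\pi$ and $Q$ are $\langle\cdot,\cdot\rangle_\pi$ and $\langle\cdot,\cdot\rangle_Q$. The relaxation time is $\tau_{\rm rel}=1/(1-\lambda)$, where $\lambda$ is the largest modulus of a nontrivial eigenvalue.

A *trace* is a path $X_0,X_1,\dots$ of the chain. It is *stationary* if $X_0\sim\pi$. If $h$ solves $(I-P)h=g-\pi(g)$, the asymptotic variance of $g$ is
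$$v_{\rm asy}(g)=\lim_{t\to\infty}\frac1t\mathrm{Var}\sum_{s<t}g(X_s)=\langle h,(I-P^2)h\rangle_\pi .$$
Unless stated otherwise, $h$ and $v_{\rm asy}$ refer to $g=f$.

The inputs are an integer $T\ge\tau_{\rm rel}$, a number $0<p\le\pi_{\min}$, a state $x_0$, and parameters $0<\varepsilon\le R$ and $0<\delta\le1/2$. The symbol $\lesssim$ hides absolute constants only.

**Definition 1.1.** A *transition* is one independent draw from $P(x,\cdot)$, at a state $x$ chosen by the algorithm. The algorithm has no other access to $P$. It is an *$(\varepsilon,\delta)$-estimator* if $\Pr(|\hat\mu-\mu|\ge\varepsilon)\le\delta$ for every ergodic reversible chain on $S$ with $\tau_{\rm rel}\le T$ and $\pi_{\min}\ge p$. Its *sample complexity* is its number of transitions.

Our algorithms draw only at $x_0$ and at states already visited. Our lower bound allows draws at any state.

### 1.2 Related Work

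Paulin's Bernstein inequality [Pau15] gives an estimator that needs an upper bound on $v_{\rm asy}$ as input. DynaMITE removes that input. For lazy reversible chains, [CHU20, Thm. 3.2] bounds its complexity, with probability $1-\delta$, by
$$O\!\left(\log\frac{\log(R/\varepsilon)}{\delta}\left(\frac{TR}{\varepsilon}+\frac{v_{\rm asy}}{\varepsilon^2}\right)\right)\tag{1}$$
after a warm start of $O(T\log(1/p))$ steps. The bound is stated there with $\tau_{\rm rel}$ times an inter-trace variance, which is $\Theta(v_{\rm asy})$ by their Lemma 2.1. A relative-error version appears in [HZCU21]. For independent samples, two-stage methods avoid the iterated logarithm [DKLR00, NRTT24]. When a single trace of a reversible chain is observed, its average is asymptotically efficient [GW99], so going below $v_{\rm asy}$ calls for a different sampling design.

The closest such design is weighted ensemble sampling, which splits and kills copies of the chain [HK96]. Webber, Aristoff and Simpson [WAS20, Thm. 3.1] proved that its optimal asymptotic variance per transition is
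$$v_{\rm WE}=\pi\Big(\sqrt{Ph^2-(Ph)^2}\Big)^2 .$$
Their near-optimal schemes are built from the unknown function $h$, and their guarantee is asymptotic.

Several ideas used below are known.

- Control variates of the form $Pg-g$ are studied in [HG02, DK12], where $Pg$ is available in closed form. Control variates are chosen by minimizing an estimated variance in [BIMNS20].
- Transition matrix Monte Carlo applies detailed balance to estimated transition rates [WS02].
- Sampling in proportion to standard deviations is due to Neyman [Ney34].
- The $\ell_1$ geometry of optimal designs goes back to Elfving [Elf52]. Shortest paths arise in designs for measuring differences [Xu19].

| Method | Coefficient of $\varepsilon^{-2}$ | Needs | Finite-sample guarantee |
|---|---|---|---|
| [Pau15] | a bound on $v_{\rm asy}$ | $T$ and that bound | yes |
| DynaMITE | $v_{\rm asy}$, with a $\log\log$ loss | $T$ | yes |
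| [WAS20] | $v_{\rm WE}\le v_{\rm asy}$ | $h$, restarts | no |
| This paper | $v_\star\le v_{\rm WE}$, optimal | $T$, restarts | yes |

*Table 1. Leading terms as $\varepsilon\to0$.*

### 1.3 Contributions

1. We define the flow variance $v_\star$ and bound it without any mixing parameter. The ratio $v_{\rm WE}/v_\star$ is unbounded (Section 2).
2. We construct a bounded, exactly unbiased estimator from any flow (Section 2.1).
3. We give FlowProbe, which learns a flow by convex programming. Theorem 3.2 contains (1) without the iterated logarithm or laziness, and it replaces $v_{\rm asy}$ by a smaller quantity whenever a good flow exists (Section 3).
4. We prove that $2v_\star$ is the exact high-precision constant, chain by chain (Section 3.1).
5. We exhibit an exponential improvement over (1) on a spin system with $2^n$ states (Section 4).

## 2 The Flow Variance

A *flow* is a function $\phi:S\times S\to\mathbb R$ with $\phi(x,y)=-\phi(y,x)$. For $Y\sim P(x,\cdot)$, put
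$$\operatorname{div}\phi(x)=\mathbb E\,\phi(x,Y),\qquad s_\phi(x)=\sqrt{\mathrm{Var}\,\phi(x,Y)} .$$
By reversibility $\pi(\operatorname{div}\phi)=0$, so $f+\operatorname{div}\phi$ has mean $\mu$. We say that $\phi$ *balances* $f$ if $f+\operatorname{div}\phi\equiv\mu$. One balancing flow is the gradient $\nabla h(x,y)=h(y)-h(x)$.

**Definition 2.1 (Flow variance).** $\;v_\star=\min\{\pi(s_\phi)^2:\ \phi\text{ balances }f\}$.

To interpret this, estimate $\operatorname{div}\phi(x)$ from $k(x)$ successors at each visit to $x$. If $\phi$ balances $f$, only the noise of these estimates remains, and it has variance $\pi(s_\phi^2/k)$ per step. Taking $k$ large and proportional to $s_\phi$ brings the product of cost and variance down to $\pi(s_\phi)^2$.

The dual objects are reversible perturbations of $P$. A *tilt* is a pair of functions $\alpha(x,y)$ and $u(x)$ such that $\pi(u)=0$, the function $\alpha(x,y)+u(x)$ is symmetric on $\{Q>0\}$, and for all $x$,
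$$\sum_yP(x,y)\alpha(x,y)=0,\qquad\sum_yP(x,y)\alpha(x,y)^2\le1 .$$

**Lemma 2.2.**

1. $v_{\rm asy}=\min\{\pi(s_\phi^2):\phi\text{ balances }f\}$, and $v_\star\le v_{\rm WE}\le v_{\rm asy}$.
2. $v_\star\le2v_\pi D^2/P_{\min}$, where $D$ is the diameter of the transition graph and $P_{\min}$ is the least positive off-diagonal entry of $P$.
3. $\sqrt{v_\star}=\max\{\pi(uf):(\alpha,u)\text{ is a tilt}\}$.

All proofs are in Appendix A.

**When is $v_\star$ much smaller than $v_{\rm WE}$?** The gradient $\nabla h$ is an electrical flow, so it spreads over all routes. The optimal flow prefers short ones.

**Example 2.3.** Fix $m\ge2$ and join two vertices $o,o'$ by two disjoint paths. The long path has $2^m$ edges of conductance $1$. The short path has $2m$ edges, of conductances $2^{-1},\dots,2^{-m},2^{-m},\dots,2^{-1}$. Take the lazy random walk, so that $P_{\min}\ge1/6$, and let $f=1+\mathbf 1_o-\mathbf 1_{o'}$.

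A flow balances $f$ exactly when the current $Q\phi$ carries $\pi(o)$ units from $o'$ to $o$. Using only the short path gives $\pi(s_\phi)\le4\sqrt6\,m\,\pi(o)$, by (4) below.

The short path has at least twice the resistance of the long one. So $\nabla h$ sends a current $J\ge\frac23\pi(o)$ along the long path. Each inner vertex of that path contributes $2\sqrt2J\ge\pi(o)$ to $\pi(s_{\nabla h})$. Hence
$$v_{\rm WE}/v_\star\ge(2^m-1)^2/(96m^2).$$

**Flows on a partition.** On a large state space we learn a coarse flow. Let $\mathcal P$ be a partition of $S$ into $K$ cells. A *$\mathcal P$-flow* is a flow whose value at $(x,y)$ depends only on the cells of $x$ and $y$. It need not balance $f$.

**Definition 2.4.** For a $\mathcal P$-flow $\phi$, let $\sigma_C^2$ be the $\pi$-average of $s_\phi^2$ over the cell $C$, and set
$$V(\phi)=v_{\rm asy}(f+\operatorname{div}\phi)+\Big(\sum_{C\in\mathcal P}\pi(C)\sigma_C\Big)^2 .$$
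The *height* $\mathrm{ht}(\phi)$ is the maximum of $|\sum_{s<t}\phi(x_s,x_{s+1})|$ over paths of positive probability with $t\le T$.

Note that $V(0)=v_{\rm asy}$ and $\mathrm{ht}(\nabla g)\le\max g-\min g$.

**Lemma 2.5.** Suppose that $f$ is constant on cells and that $\mathcal P$ defines a projection chain, meaning that $P(x,C)$ depends only on $C$ and the cell of $x$. Then some $\mathcal P$-flow has $V(\phi)=v_\star$.

The partition into singletons always satisfies these hypotheses.

### 2.1 A bounded unbiased estimator: probed traces

A *plan* is a tuple $\theta=(\phi,k,H,B)$. Here $H\ge TR$, $\phi$ is a flow with $|\phi|\le H$, $k:S\to\{1,2,\dots\}$, and $B\ge0$.

Take a trace $X_0,\dots,X_T$. The *probes* at time $t$ are further independent draws $Y_t^1,Y_t^2,\dots$ from $P(X_t,\cdot)$. Define
$$\bar\phi^{\,k}_t=\frac1{k(X_t)}\sum_{l\le k(X_t)}\phi(X_t,Y_t^l),\qquad A_t=\sum_{s<t}\phi(X_s,X_{s+1}),\qquad W_t=\sum_{s<t}\bar\phi^{\,k}_s-A_t .$$

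The natural correction to $\sum_{t<T}f(X_t)$ is $W_T+A_T$, but it can be as large as $TH$. Truncating it directly would introduce bias. We instead stop the martingale $W$ and clip the symmetric variable $A_T$.

**Definition 2.6.** Let $\rho$ be the first $t<T$ with $|W_t|>3H$ or $\sum_{s\le t}k(X_s)>B$, and let $\rho=T$ if there is none. With $[\cdot]_H$ denoting clipping to $[-H,H]$, set
$$F_\theta=\frac1T\Big(\sum_{t<T}f(X_t)+W_\rho+[A_T]_H\Big).$$

Computing $F_\theta$ takes at most $B$ probes. In the analysis we imagine that all probes exist, whether or not they are drawn.

**Lemma 2.7.** On a stationary trace, $\mathbb EF_\theta=\mu$. For every $c\in[0,R]$ we have $|F_\theta-c|\le7H/T$. If moreover $B>0$ and $\max_t|A_t|\le H$, then with $\Sigma_t=\sum_{s<t}(f(X_s)-c+\bar\phi^{\,k}_s)$,
$$T^2(F_\theta-c)^2\le49\min\Big\{H^2,\max_{t\le T}\Sigma_t^2\Big\}+\frac{49H^2}{B}\sum_{t<T}k(X_t).\tag{2}$$

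## 3 FlowProbe

**A prelude.** The core routine works in rounds of growing budget. Each round proposes a plan and certifies its variance with the two-chain variance estimator of [CHU20]. Round $0$ proposes the plain trace average. The routine runs its best plan as soon as doing so costs no more than the next round's budget. A median of several copies then boosts the confidence, as in [JVV86].

For $j\ge0$, let $H_j=2^jTR$ and $w_j=H_j/\varepsilon$. Round $0$ uses
$$\ell_0=6,\qquad b_0=w_0,\qquad m_0=\lceil R/\varepsilon\rceil,\qquad B_0=0 .$$
Round $j\ge1$ uses
$$\ell_j=30K^2\ln w_j,\qquad b_j=w_j\sqrt{K\ell_j},\qquad m_j=\Big\lceil\frac{b_j}{KT}\Big\rceil,\qquad B_j=\frac{b_j}{K\ell_j}.$$

**Algorithm 1.**

**Traces$(z,m)$.** Run the chain from $z$, and call its states at times $0,4T,\dots,4T(m-1)$ the *roots*. From each root, run a new independent trace of $T$ steps. This costs at most $5Tm$ transitions.

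**Core$(z,z',z'')$.** For $j=0,1,2,\dots$, do the following, where $H,\ell,m,B$ carry the index $j$.

1. Draw Traces$(z,m)$ and Traces$(z',m)$. Number the traces $1,\dots,m$ and $m+1,\dots,2m$. If $j=0$, set $\theta_0=(0,1,H,0)$ and go to step 5.
2. Let $n_C$ count the pairs $(i,t)$ with $t<T$ and $X_{i,t}\in C$. At each such pair draw $\kappa(C)=\lceil400Tm/n_C\rceil$ probes. Put $\Delta_{i,t}=\phi(X_{i,t},Y^1_{i,t})-\phi(X_{i,t},Y^2_{i,t})$, a linear function of $\phi$.
3. Minimize, to within an additive $mT^2\varepsilon^2$,
$$\Lambda(c,\phi,k)=\sum_i\max_{t\le T}\Big(\sum_{s<t}\big(f(X_{i,s})-c+\bar\phi^{\,\kappa}_{i,s}\big)\Big)^2+\sum_{i,\,t<T}\frac{\Delta_{i,t}^2}{k(X_{i,t})}.$$
The variables are $c\in[0,R]$, a $\mathcal P$-flow $\phi$, and reals $k(C)\ge1$ for the visited cells. The constraints are
$$|\phi|\le H/2,\qquad|A_{i,t}|\le H/2\ \text{ for all }i,t,\qquad\sum_Cn_Ck(C)\le400Tm .$$
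4. Round $\phi$ towards zero to multiples of $\varepsilon$. Round $k$ up to integers, and put $k=1$ on unvisited cells. Set $\theta_j=(\phi,k,H,B)$.
5. Let $F_i$ be the value of $F_{\theta_j}$ on trace $i$. No new probes are needed, since $k\le\kappa$ when $j\ge1$. Set
$$\hat v=\frac1{2m}\sum_{i\le m}(F_i-F_{m+i})^2,\qquad\bar v=4\hat v+\frac{400H^2\ell}{T^2m},\qquad N_j=\Big\lceil\frac{100\,\bar v}{\varepsilon^2}\Big\rceil .$$
6. Let $i\le j$ minimize $N_i$. If $TN_i\le b_{j+1}$, return the average of $F_{\theta_i}$ over Traces$(z'',N_i)$, using fresh probes.

**FlowProbe.** Run three independent chains from $x_0$ for $\lceil T\ln(1/p)\rceil$ steps; this is the warm start. Continue them and record $L=9\lceil\ln(8/\delta)\rceil$ triples of states, $4T$ steps apart. Start an independent copy of Core from each triple, and advance the copies in turn, one transition at a time. Return a median of the first $2L/3$ outputs.

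Step 3 is a convex program in at most $K^2+1$ variables. Its objective and constraints can be evaluated in one pass over the data of the round.

**Theorem 3.1 (Correctness of FlowProbe).** For every partition $\mathcal P$, FlowProbe is an $(\varepsilon,\delta)$-estimator.

**Theorem 3.2 (Efficiency of FlowProbe).** With probability at least $1-\delta$, the number of transitions after the warm start is at most an absolute constant times
$$\ln\frac1\delta\cdot\min\left\{\frac{TR}\varepsilon+\frac{v_{\rm asy}}{\varepsilon^2},\ \ \inf_\phi\left(K^{3/2}w_\phi\sqrt{\ln(2w_\phi)}+\frac{V(\phi)}{\varepsilon^2}\right)\right\}.\tag{3}$$
The infimum is over all $\mathcal P$-flows, and $w_\phi=(TR+\mathrm{ht}(\phi))/\varepsilon$.

### 3.1 Discussion and comparison with prior work

**Comparison with DynaMITE.** The first entry of (3) is (1) without the iterated logarithm, so a poor partition does no harm. This entry adapts the two-stage idea of [DKLR00]. The main gain is the second entry. Under the hypotheses of Lemma 2.5, its leading term is $O(v_\star\ln(1/\delta)/\varepsilon^2)$.

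**The exact high-precision complexity.** A simpler estimator, suited only to the limit $\varepsilon\to0$, attains the sharp constant.

**Theorem 3.3.** There is an $(\varepsilon,\delta)$-estimator with the following property. For fixed $P,f,T,p,\delta$ and $\varepsilon\to0$, with probability at least $1-\delta$ its number of transitions is at most
$$\frac{2v_\star\ln(8/\delta)+o(1)}{\varepsilon^2}.$$

**Theorem 3.4.** Fix $f$, $\delta<1/4$, and a chain $P$ with $\tau_{\rm rel}<T$ and $\pi_{\min}>p$. For each $\varepsilon$, take any $(\varepsilon,\delta)$-estimator that halts on $P$ within $m(\varepsilon)$ transitions with probability at least $1/2$. Then
$$\liminf_{\varepsilon\to0}\varepsilon^2m(\varepsilon)\ge2v_\star\Big(\sqrt{\ln(1/\delta)}-\sqrt{\ln4}\Big)^2 .$$

Estimators are compared in [CHU20] through the limit of $\varepsilon^2m/\ln(1/\delta)$ as $\varepsilon\to0$. By Theorems 3.3 and 3.4, the best value of this quantity tends to $2v_\star$ as $\delta\to0$. This holds even against estimators tailored to the given chain.

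**Comparison with weighted ensemble.** The lower bound $v_{\rm WE}$ of [WAS20] concerns splitting schemes, which make no use of reversibility. Reversibility is what makes flows other than gradients available, and Example 2.3 shows how much they can save.

**Limitations.** The gain over $v_{\rm asy}$ relies on restarts. At moderate $\varepsilon$ it also requires a small partition that carries a good flow. For a general chain on a huge state space, our estimators may reach $v_\star$ only at very small $\varepsilon$. We do not claim that the factor $K^{3/2}$ is optimal.

## 4 Application to a spin system

The Curie–Weiss model on $\{\pm1\}^n$ has $\pi(x)\propto\exp(\frac\beta n\sum_{i<j}x_ix_j)$, with $\beta\ge0$ fixed. Let $P$ be its heat-bath Glauber dynamics, and take $p=(2e^{\beta/2})^{-n}$. Partition the states by their number of plus spins, so that $K=n+1$.

**Theorem 4.1.**

1. If $f$ depends only on the number of plus spins, then with probability at least $1-\delta$ FlowProbe uses
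$$O_\beta\!\left(\ln\frac1\delta\left(\frac{n^{5/2}TR}{\varepsilon}\sqrt{\ln\frac{2nTR}\varepsilon}+\frac{n^2\,\pi(|f-\mu|)^2}{\varepsilon^2}\right)\right)$$
transitions, including the warm start.
2. Let $\beta>1$, let $n$ be odd, and let $f$ indicate a majority of plus spins. There is $\Gamma=\Gamma(\beta)>0$ such that both $\tau_{\rm rel}$ and $v_{\rm asy}$ are within a factor $n^{O(1)}$ of $e^{\Gamma n}$.

In case 2, suppose $T$ is tight up to a polynomial factor, and ignore factors polynomial in $n$ and $\log(1/\varepsilon)$. Then (1) is $e^{\Gamma n}/\varepsilon^2$, while our bound is $e^{\Gamma n}/\varepsilon+1/\varepsilon^2$. The saving is $\min\{1/\varepsilon,e^{\Gamma n}\}$, so it begins at inverse-polynomial accuracy.

## A Complementary Material

### A.1 Flow variance properties

**Proof of Lemma 2.2.** We regard functions of $(x,y)$ as defined on $\{Q>0\}$. Antisymmetry gives
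$$\langle\phi,\nabla u\rangle_Q=-2\langle\operatorname{div}\phi,u\rangle_\pi .$$
So, within the space of flows, the gradients form the orthogonal complement of $\mathcal Z=\{\phi:\operatorname{div}\phi=0\}$. The balancing flows form the affine space $\nabla h+\mathcal Z$.

*Part 1.* A balancing flow has $\pi(s_\phi^2)=\langle\phi,\phi\rangle_Q-v_\pi$. By orthogonality this is least at $\nabla h$. Since $s_{\nabla h}^2=Ph^2-(Ph)^2$, we have $\pi(s_{\nabla h}^2)=v_{\rm asy}$ and $\pi(s_{\nabla h})^2=v_{\rm WE}$. The inequalities follow from the definition of $v_\star$ and Jensen's inequality.

*Part 2.* Put $J=Q\phi$. Bounding a variance by a second moment gives
$$\pi(x)s_\phi(x)\le\Big(\sum_y\frac{J(x,y)^2}{P(x,y)}\Big)^{1/2}\le\sum_y\frac{|J(x,y)|}{\sqrt{P(x,y)}} .\tag{4}$$
For each pair with $f(x')>f(x)$, send a current $\pi(x)\pi(x')(f(x')-f(x))$ along a shortest path from $x$ to $x'$. The net current out of $x$ is $\pi(x)(\mu-f(x))$, so $\phi=J/Q$ balances $f$. For independent $X,X'\sim\pi$,
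$$\sum_{x,y}|J(x,y)|\le D\,\mathbb E|f(X)-f(X')|\le D\sqrt{2v_\pi}.$$
Now sum (4) over $x$.

*Part 3.* Let $\mathcal A$ be the space of functions $a(x,y)$ with $\sum_yP(x,y)a(x,y)=0$ for all $x$. Give it the norm
$$\|a\|=\sum_x\pi(x)\Big(\sum_yP(x,y)a(x,y)^2\Big)^{1/2}.$$
Under $\langle\cdot,\cdot\rangle_Q$, the dual norm on $\mathcal A$ is $\max_x(\sum_yP(x,y)a(x,y)^2)^{1/2}$. For a flow $\phi$, the function $\phi^\circ(x,y)=\phi(x,y)-\operatorname{div}\phi(x)$ lies in $\mathcal A$ and has norm $\pi(s_\phi)$. Hence $\sqrt{v_\star}$ is the distance from $(\nabla h)^\circ$ to the subspace $\mathcal Z\subseteq\mathcal A$. In particular, the minimum in Definition 2.1 is attained.

Symmetric functions are orthogonal to flows. So for every tilt and every balancing flow,
$$0=\langle\alpha,\phi\rangle_Q+\pi(u\operatorname{div}\phi)=\langle\alpha,\phi^\circ\rangle_Q-\pi(uf).\tag{5}$$
This gives $\pi(uf)\le\sqrt{v_\star}$.

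Conversely, the Hahn–Banach theorem gives $\alpha\in\mathcal A$ of dual norm at most $1$, orthogonal to $\mathcal Z$, with $\langle\alpha,(\nabla h)^\circ\rangle_Q=\sqrt{v_\star}$. Its antisymmetric part is also orthogonal to $\mathcal Z$. Therefore $\alpha(x,y)-\alpha(y,x)=u(y)-u(x)$ for some $u$ with $\pi(u)=0$. Then $(\alpha,u)$ is a tilt, and (5) gives $\pi(uf)=\sqrt{v_\star}$. ∎

**Proof of Lemma 2.5.** The projection chain is ergodic and reversible. Call its flow variance $v'$. Its optimal flow lifts to a $\mathcal P$-flow $\phi$ with the same divergence and the same $s_\phi$. Thus $\phi$ balances $f$ and $V(\phi)=\pi(s_\phi)^2=v'\ge v_\star$. Its optimal tilt lifts to a tilt of $P$ with the same value $\pi(uf)$, so $v_\star\ge v'$. ∎

### A.2 Probed traces

**Proof of Lemma 2.7.** Let $\mathcal F_t$ be generated by $X_0,\dots,X_t$ and the probes at times before $t$. Given $\mathcal F_t$, the state $X_{t+1}$ and each probe at time $t$ have law $P(X_t,\cdot)$. So $W$ is a martingale. Since $\rho$ is a bounded stopping time, $\mathbb EW_\rho=0$.

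Reversing a stationary trace preserves its law and negates $A_T$. So $\mathbb E[A_T]_H=0$, and $\mathbb EF_\theta=\mu$.

The increments of $W$ are at most $2H$ in absolute value, so $|W_\rho|\le5H$. Put $U_t=\sum_{s<t}(f(X_s)-c)$, so that $|U_t|\le TR\le H$. Then
$$T|F_\theta-c|=|U_T+W_\rho+[A_T]_H|\le7H .$$

This proves (2) when $\sum_{t<T}k(X_t)>B$. Otherwise there are two cases. If $\rho=T$, then $T(F_\theta-c)=\Sigma_T$. If $\rho<T$, then $|W_\rho|>3H$, and so $|\Sigma_\rho|=|U_\rho+W_\rho+A_\rho|>H$. In both cases (2) holds. ∎

### A.3 Analysis of FlowProbe

#### A.3.1 Two lemmas on reversible chains

The first lemma uses the forward–backward martingale decomposition of [LZ88]; see also [NPSS06].

**Lemma A.1.** If $\pi(r)=0$, then on a stationary trace
$$\mathbb E\max_{t\le T}\Big(\sum_{s<t}r(X_s)\Big)^2\le81\,T\,v_{\rm asy}(r).$$

*Proof.* Let $(I-P)g=r$ and $v=v_{\rm asy}(r)$. Put
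$$d_s=g(X_{s+1})-Pg(X_s),\qquad d_s^*=g(X_s)-Pg(X_{s+1}).$$
The $d_s$ are martingale differences, and the $d^*_s$ are martingale differences in reversed time. Each has second moment $v$, and $d_s+d_s^*=r(X_s)+r(X_{s+1})$.

For even $t$, the sum $\sum_{s<t}r(X_s)$ therefore equals the sum of $d_s+d_s^*$ over even $s<t$. By Doob's inequality, the maximum of the forward part has $L^2$ norm at most $2\sqrt{Tv/2}$. The backward part is a total minus a reversed partial sum, so its maximum has norm at most $3\sqrt{Tv/2}$.

For odd $t$, separate $r(X_0)$ and use odd $s$. Every nontrivial eigenvalue satisfies $(1+\lambda_i)/(1-\lambda_i)\ge1/(2T)$, so $\pi(r^2)\le2Tv$. The overall maximum thus has norm at most $10\sqrt{Tv/2}+\sqrt{2Tv}\le9\sqrt{Tv}$. ∎

The second lemma is the standard expander-walk argument [AKS87, AFWZ95]. Put $\gamma=e^{-4}$. All nontrivial eigenvalues of $P^{4T}$ and of its tensor powers lie in $[0,\gamma]$.

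**Lemma A.2.** Let $Z_1,\dots,Z_m$ be a stationary reversible chain with nontrivial eigenvalues in $[0,\gamma]$. Given this chain, let $\xi_1,\dots,\xi_m$ be independent, with $\xi_i$ drawn from a fixed kernel at $Z_i$. Let $\bar\xi$ be their average.

1. If $\xi_i\in[0,1]$, then $\mathbb E\prod_i\xi_i\le(\gamma+(1-\gamma)\mathbb E\xi_1)^m$.
2. If $\xi_i\in[0,b]$, then $\Pr(\mathbb E\xi_1>4\bar\xi+4b\ell/m)\le e^{-\ell}$.
3. $\mathrm{Var}\,\bar\xi\le2\,\mathrm{Var}(\xi_1)/m$.

*Proof.* Let $G$ be the transition operator and $g(z)=\mathbb E[\xi_1\mid Z_1=z]$.

For part 1, let $E$ be multiplication by $\sqrt g$. Then $\mathbb E\prod_i\xi_i=\langle\sqrt g,(EGE)^{m-1}\sqrt g\rangle$. For a unit vector $y$,
$$0\le\langle Ey,GEy\rangle\le\gamma\|Ey\|^2+(1-\gamma)\langle Ey,1\rangle^2\le\gamma+(1-\gamma)\mathbb E\xi_1 .$$
The last quantity also bounds $\|\sqrt g\|^2=\mathbb E\xi_1$, which proves part 1.

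For part 2, apply part 1 to $e^{-\xi_i/b}\le1-\xi_i/(2b)$. This gives $\mathbb Ee^{-m\bar\xi/b}\le e^{-m\mathbb E\xi_1/(4b)}$. Now use Markov's inequality.

For part 3, sum the bounds $\mathrm{Cov}(\xi_i,\xi_j)\le\gamma^{|i-j|}\mathrm{Var}\,\xi_1$. ∎

#### A.3.2 The core routine

In this subsection $z,z',z''$ are independent with law $\pi$. We regard all rounds as generated in advance, whether or not they are executed.

The schedule satisfies $b_{j+1}\ge2b_j$. For $j\ge1$ we have $b_j\ge KT$, and hence
$$b_j\le KTm_j\le2b_j,\qquad\ell_j\le\frac{Tm_j}{B_j}\le2\ell_j,\qquad\frac{w_j^2\ell_j}{Tm_j}\le b_j .\tag{6}$$
Steps 1–5 of round $j$ thus cost $O(b_j)$ transitions. The same holds for $j=0$.

Let $\Theta_0=\{\theta_0\}$. For $j\ge1$, let $\Theta_j$ consist of the plans $(\phi,k,H_j,B_j)$ in which $\phi$ is a $\mathcal P$-flow with values in $\varepsilon\mathbb Z\cap[-H_j,H_j]$, and $k\le400Tm_j$ is constant on cells. This deterministic set contains $\theta_j$.

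Since $w_j\ge2^j$, there are at most $(2w_j+1)^{K^2}\le w_j^{3K^2}$ such flows. Also $400Tm_j\le800w_j\sqrt{30K\ln w_j}\le w_j^{16K}$. Therefore
$$|\Theta_j|e^{-\ell_j}\le w_j^{19K^2-30K^2}\le2^{-11j}.\tag{7}$$

**Lemma A.3 (Certificates).** With probability at least $0.99$, the following holds for every $j$. On a fresh stationary trace, $F_{\theta_j}$ has variance at most $N_j\varepsilon^2/100$ and uses at most $1612\,T$ probes in expectation.

*Proof.* Fix $\theta\in\Theta_j$. The variables $\frac12(F_i-F_{m+i})^2$ have mean $\mathrm{Var}F_\theta$ and are at most $98H^2/T^2$. By Lemma A.2(2) on the chain of pairs of roots, $\mathrm{Var}F_\theta\le\bar v$ except with probability $e^{-\ell_j}$.

For $j\ge1$, apply Lemma A.2(2) also to the number of probes that $F_\theta$ uses on each of the first $m$ traces. This number is at most $B$. Except with probability $e^{-\ell_j}$, its expectation is at most four times its empirical average plus $4B\ell/m$, and $4B\ell/m\le4T$ by (6).

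By (7), a union bound over all $j$ and $\theta$ fails with probability at most $e^{-6}+2\sum_{j\ge1}2^{-11j}<0.01$. The selected plan has $\sum_Cn_Ck(C)\le402Tm$, so its empirical average is at most $402T$. The plan $\theta_0$ uses no probes. ∎

**Lemma A.4 (A cheap plan is found).**

1. With probability at least $0.99$, $\;b_0+TN_0\lesssim TR/\varepsilon+v_{\rm asy}/\varepsilon^2$.
2. Let $\psi$ be a $\mathcal P$-flow, and let $j\ge1$ be least with $H_j\ge2\,\mathrm{ht}(\psi)$. With probability at least $0.97$,
$$b_j+TN_j\lesssim K^{3/2}w_\psi\sqrt{\ln(2w_\psi)}+V(\psi)/\varepsilon^2 .$$

*Proof.* In round $0$, Lemma A.1 gives $\mathbb E\hat v\le81v_{\rm asy}/T$. The other term of $\bar v$ is $O(R\varepsilon)$. Markov's inequality gives part 1.

For part 2, set $\psi$ to zero on pairs of cells joined by no transition. This changes neither $V(\psi)$ nor $\mathrm{ht}(\psi)$, and it ensures $|\psi|\le\mathrm{ht}(\psi)\le H/2$.

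*Step 1: the program has a small value.* Let $\sigma_C$ be as in Definition 2.4 for $\psi$, and let $\bar\sigma=\sum_C\pi(C)\sigma_C$. Put $k^*(C)=1+\lfloor\sigma_C/\bar\sigma\rfloor$, or $k^*\equiv1$ if $\bar\sigma=0$. Then
$$\pi(k^*)\le2,\qquad\pi(s_\psi^2/k^*)\le\bar\sigma^2 .$$
Since $\mathbb E\sum_Cn_Ck^*(C)\le4Tm$, the point $(\mu,\psi,k^*)$ is feasible with probability at least $0.99$. Feasibility depends only on the traces, and it implies $k^*\le\kappa$ on visited cells.

Put $r=f+\operatorname{div}\psi-\mu$. Each summand in the first term of $\Lambda(\mu,\psi,k^*)$ equals
$$r(X_{i,s})+\big(\bar\psi^{\,\kappa}_{i,s}-\operatorname{div}\psi(X_{i,s})\big).$$
Lemma A.1 controls the partial sums of $r$. Given the traces, the bracketed terms are independent and centered, with variances $s_\psi^2/\kappa$. Doob's inequality controls their partial sums. Finally, $\Delta_{i,t}^2$ has conditional mean $2s_\psi(X_{i,t})^2$. Together these give
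$$\mathbb E\big[\Lambda(\mu,\psi,k^*)\,\mathbf 1_{\rm feasible}\big]\lesssim mT\,V(\psi).$$
So with probability at least $0.98$, the optimal value is $O(mTV(\psi))$.

Rounding moves each partial sum by at most $T\varepsilon\le H/2$ and each $\Delta_{i,t}$ by at most $2\varepsilon$. It does not decrease $k$. On the same event, the rounded solution therefore satisfies
$$\Lambda(c,\phi,k)\lesssim mTV(\psi)+mT^2\varepsilon^2,\qquad\max_{i,t}|A_{i,t}|\le H .\tag{8}$$

*Step 2: using $k$ probes in place of $\kappa$ adds little noise.* Condition on the traces, which fixes $\kappa$. Fix a plan in $\Theta_j$ with $k\le\kappa$ on visited cells, and put
$$q=\sum_{i,t}\frac{s_\phi(X_{i,t})^2}{k(X_{i,t})},\qquad M_i=\max_{t\le T}\Big|\sum_{s<t}\big(\bar\phi^{\,k}_{i,s}-\bar\phi^{\,\kappa}_{i,s}\big)\Big| .$$
The summands in $M_i$ are independent and centered, with variances $s_\phi^2(1/k-1/\kappa)$. So $\sum_i\mathbb EM_i^2\le4q$. By the Chernoff bounds of Appendix B, except with probability $2e^{-\ell}$,
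$$\sum_i\min\{H^2,M_i^2\}\le8q+H^2\ell,\qquad q\le\sum_{i,t}\frac{\Delta_{i,t}^2}{k(X_{i,t})}+4H^2\ell .$$
By (7), with probability at least $0.99$ both inequalities hold for all such plans, including $\theta_j$. In that case
$$\sum_i\min\{H^2,M_i^2\}\le8\Lambda(c,\phi,k)+33H^2\ell .\tag{9}$$

*Step 3: the certificate is small.* Apply (2) to each of the $2m$ traces. Split $\Sigma_t$ into its version with $\kappa$ probes and a remainder of size at most $M_i$. Use the inequality $\min\{H^2,(x+y)^2\}\le2x^2+2\min\{H^2,y^2\}$. With (9) and (6), this gives
$$mT^2\hat v\le T^2\sum_{i\le2m}(F_i-c)^2\lesssim\Lambda(c,\phi,k)+H^2\ell+\frac{H^2Tm}B\lesssim\Lambda(c,\phi,k)+H^2\ell .$$
By (8) and (6),
$$TN_j\lesssim T+\frac{V(\psi)}{\varepsilon^2}+\frac{w_j^2\ell}{Tm}\lesssim\frac{V(\psi)}{\varepsilon^2}+b_j .$$
Finally $w_j\le4w_\psi$, so $b_j\lesssim K^{3/2}w_\psi\sqrt{\ln(2w_\psi)}$. ∎

#### A.3.3 Correctness and efficiency proof

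**Proof of Theorems 3.1 and 3.2.** Let $\mathsf m$ denote the minimum in (3).

*One copy.* Core always halts, because $b_j\to\infty$. Let $J$ be its last round and $N=\min_{i\le J}N_i$. The rounds cost $O(b_J)$ in total. For every $j$,
$$b_J+TN\le2(b_j+TN_j).$$
Indeed, if $J<j$, both terms on the left are at most $b_{J+1}\le b_j$. If $J=j$, the claim is immediate. If $J>j$, the routine did not stop in round $J-1$, so $b_J<TN_j$; also $N\le N_j$.

Apply Lemma A.4 to an entry of (3) that is within a factor $2$ of $\mathsf m$. With probability at least $0.97$ we get $b_J+TN\lesssim\mathsf m$.

The state $z''$ is independent of all rounds. Condition on the rounds, and assume the event of Lemma A.3. By Lemma 2.7, Lemma A.2(3) and Chebyshev's inequality, the output has error at least $\varepsilon$ with probability at most $0.02$. By Markov's inequality, step 6 costs $O(TN)$ except with probability $0.01$.

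Call a copy *good* if it halts within $C\mathsf m$ transitions with error less than $\varepsilon$. For a suitable absolute constant $C$, we have shown that a copy is good with probability at least $0.9$.

*All copies.* Suppose first that the three chains are stationary after the warm start. Let $\xi_i=1/4$ if copy $i$ is good, and $\xi_i=1$ otherwise. Then $\mathbb E\xi_i\le0.325$. By Lemma A.2(1) and Markov's inequality,
$$\Pr(\text{at most }2L/3\text{ copies are good})\le\big(4^{2/3}(\gamma+0.325(1-\gamma))\big)^L\le0.86^L\le\delta/8 .$$
After the actual warm start, the triple of states has density at most $2^3$ with respect to $\pi^{\otimes3}$. So the same event has probability at most $\delta$.

Outside this event, fewer than $L/3$ copies are bad. More than half of the first $2L/3$ outputs then have error less than $\varepsilon$, and so does their median. The algorithm also stops within $C\mathsf m$ turns. Since $T\lesssim\mathsf m$, its cost after the warm start is at most
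$$12TL+CL\mathsf m\lesssim\mathsf m\ln(1/\delta).\qquad∎$$

### A.4 Proofs from Section 3.1

**Proof of Theorem 3.3.** Rescale so that $R=1$. Asymptotic notation in this proof may depend on the fixed quantities.

*Independent traces.* Start the $i$-th trace after a fresh run of $\lceil T\ln(8i^2/(\delta p))\rceil$ steps from $x_0$. Its initial law is within $\delta/(8i^2)$ of $\pi$ in total variation. Outside an event of probability $\delta/4$, we may therefore treat all traces as independent and stationary.

*The estimator.* Let $M=\lceil\ln(3/\varepsilon)\rceil$. Let $\Theta$ consist of the pairs $\theta=(\phi,k)$ in which $\phi$ is a flow with values in $M^{-2}\mathbb Z\cap[-M,M]$ and $k:S\to\{1,\dots,M\}$. Define
$$G_\theta=M^{-2}\sum_{t<M^2}\big(f(X_t)+\bar\phi^{\,k}_t\big).$$
Then $\mathbb EG_\theta=\mu$ and $|G_\theta-\mu|\le2M$.

Draw $m=\lceil1/\varepsilon\rceil$ pairs of traces of length $M^2$, with $M$ probes per step. Let $\hat v_\theta$ be the average of $\frac12(G_\theta-G_\theta')^2$ over the pairs. Let $\hat k_\theta$ be the average of $k(X_0)$ over their first traces. Put
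$$a=8M^2\sqrt{\ln(16|\Theta|/\delta)/(2m)}=O(M^3\sqrt\varepsilon).$$
Choose $\theta$ to minimize $(1+\hat k_\theta)(\hat v_\theta+a)$. Output the average of $G_\theta$ over $N$ fresh traces, where
$$N=\big\lceil2(\hat v_\theta+a+M\varepsilon)\ln(8/\delta)/\varepsilon^2\big\rceil .$$

*Correctness.* By Hoeffding's inequality, except with probability $\delta/4$, every $\hat v_\theta$ is within $a$ of $\mathrm{Var}\,G_\theta$ and every $\hat k_\theta$ is within $a$ of $\pi(k)$. On this event, Bernstein's inequality bounds the error probability by $\delta/4$.

*Cost.* There are $O(\varepsilon^{-3})$ traces, so each burn-in takes $O(M)$ steps. The first stage costs $O(M^3/\varepsilon)$. Since $N\ge1/\varepsilon$, Hoeffding's inequality shows that the second stage uses at most $N(M^2\pi(k)+1)$ probes, with probability tending to $1$. So for small $\varepsilon$, with probability at least $1-\delta$,
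$$\varepsilon^2\cdot\text{cost}\le(2+o(1))\ln(8/\delta)\,M^2(1+\hat k_\theta)(\hat v_\theta+a)+o(1).$$

Let $\psi$ attain $v_\star$, fix $\omega>0$, and put $k^*=1+\lfloor\omega s_\psi\rfloor$. Since $\psi$ balances $f$, we have
$$M^2\,\mathrm{Var}\,G_{(\psi,k^*)}=\pi(s_\psi^2/k^*)\le\sqrt{v_\star}/\omega .$$
For small $\varepsilon$, rounding $\psi$ towards zero gives an element of $\Theta$ and changes $G$ by at most $M^{-2}$. Comparing the minimizer with this element gives
$$M^2(1+\hat k_\theta)(\hat v_\theta+a)\le(2+\omega\sqrt{v_\star})\frac{\sqrt{v_\star}}\omega+o(1)=v_\star+\frac{2\sqrt{v_\star}}\omega+o(1).$$
All $o(1)$ terms are deterministic, and $\omega$ is arbitrary. ∎

**Proof of Theorem 3.4.** Assume $v_\star>0$, and take an optimal tilt $(\alpha,u)$ from Lemma 2.2. For small $|\eta|$, define
$$P_\eta(x,y)=P(x,y)\Big(1+\frac{\eta\,\alpha(x,y)}{1+\eta u(x)}\Big),\qquad\pi_\eta(x)=\pi(x)(1+\eta u(x)).$$
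The product $\pi_\eta(x)P_\eta(x,y)=Q(x,y)(1+\eta(\alpha(x,y)+u(x)))$ is symmetric. So $P_\eta$ is a reversible chain with the same support as $P$, and $\pi_\eta(f)=\mu+\eta\sqrt{v_\star}$. By continuity, it satisfies $\tau_{\rm rel}\le T$ and $\pi_{\min}\ge p$ for small $|\eta|$.

Fix $q>1$. Since $\alpha$ has zero row means, a Taylor expansion gives, uniformly in $x$,
$$\sum_yP(x,y)^qP_\eta(x,y)^{1-q}\le\exp\Big(\tfrac{q(q-1)}2\,\eta^2(1+o(1))\Big).\tag{10}$$

Write $m=m(\varepsilon)$. Consider the events "halts within $m$ transitions and $\hat\mu\le\mu$" and "halts within $m$ transitions and $\hat\mu\ge\mu$". One of them, $E$, has probability at least $1/4$ under $P$. Take $\eta=\varepsilon/\sqrt{v_\star}$ in the first case and $\eta=-\varepsilon/\sqrt{v_\star}$ in the second. Under $P_\eta$, the event $E$ forces an error of at least $\varepsilon$, so its probability is at most $\delta$.

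Let $Z$ be the likelihood ratio of $P$ to $P_\eta$ for the first $m$ transitions, padding the run if it halts earlier. Iterating (10) bounds $\mathbb E_\eta Z^q$, however the states are chosen. By Hölder's inequality,
$$\tfrac14\le\mathbb E_\eta[Z\mathbf 1_E]\le\delta^{(q-1)/q}\exp\Big(\tfrac{q-1}2\,m\eta^2(1+o(1))\Big).$$
Hence
$$\liminf_{\varepsilon\to0}\frac{\varepsilon^2m(\varepsilon)}{2v_\star}\ge\frac{\ln(1/\delta)}q-\frac{\ln4}{q-1}.$$
The choice $q=\sqrt{\ln(1/\delta)}\big/\big(\sqrt{\ln(1/\delta)}-\sqrt{\ln4}\big)$ gives the claim. ∎

### A.5 Application to the Curie–Weiss model

**Proof of Theorem 4.1.** The number of plus spins is a birth-and-death projection chain on $\{0,\dots,n\}$. Call its stationary law $\bar\pi$. With $c_\beta=1/(1+e^{2\beta})$, its up and down probabilities satisfy
$$p_a^+\ge c_\beta(n-a)/n,\qquad p_a^-\ge c_\beta a/n .$$
Put $Q_a=\bar\pi(a)p_a^+$ and $\Pi_a=\sum_{i\le a}\bar\pi(i)$.

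*Part 1.* Let $J_a=\sum_{i\le a}\bar\pi(i)(\mu-f(i))$. The $\mathcal P$-flow with $\phi(a,a+1)=J_a/Q_a$ balances $f$, and $s_\phi$ is constant on cells. Since $|J_a|\le\frac12\pi(|f-\mu|)$, inequality (4) for the projection chain gives
$$\sqrt{V(\phi)}\le\sum_{a<n}|J_a|\Big(\frac1{\sqrt{p_a^+}}+\frac1{\sqrt{p_{a+1}^-}}\Big)\le\frac{2n\,\pi(|f-\mu|)}{\sqrt{c_\beta}} .$$

We also have $|J_a|\le R\,\Pi_a(1-\Pi_a)$. The Poincaré inequality for the indicator of $\{0,\dots,a\}$ gives $\Pi_a(1-\Pi_a)\le\tau_{\rm rel}Q_a$. Hence $|\phi(a,a+1)|\le TR$. A flow on a path is a gradient, so $\mathrm{ht}(\phi)\le nTR$.

Now apply Theorem 3.2. The warm start costs $O_\beta(nT)$.

*Part 2.* Put $y_a=2a/n-1$ and $g(y)=\mathsf H(\frac{1+y}2)+\beta y^2/2$, where $\mathsf H$ is the binary entropy in nats. By Stirling's formula, $\bar\pi(a)$ is within a factor $n^{O(1)}$ of $e^{n(g(y_a)-\max g)}$.

The function $g$ is even, and $g'(y)=\beta y-\operatorname{artanh}y$. So $g$ first increases and then decreases on $[0,1]$. Set $\Gamma=\max g-g(0)>0$.

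By the Cauchy–Schwarz inequality,
$$v_{\rm asy}+v_\pi=2\langle f-\mu,h\rangle_\pi\ge\frac{2v_\pi^2}{\langle f,(I-P)f\rangle_\pi}=\frac1{8Q_{(n-1)/2}}\ge n^{-O(1)}e^{\Gamma n}.$$

In the other direction, every function $u$ on $\{0,\dots,n\}$ satisfies
$$\mathrm{Var}_{\bar\pi}u=\sum_{i<j}\bar\pi(i)\bar\pi(j)(u_j-u_i)^2\le n\sum_a\Pi_a(1-\Pi_a)(u_{a+1}-u_a)^2 .$$
With [DLP09, Prop. 3.9], this gives $\tau_{\rm rel}\le n\max_a\Pi_a(1-\Pi_a)/Q_a$. By symmetry it suffices to consider $a<n/2$. For $i\le a<n/2$, the shape of $g$ gives $g(y_i)-g(y_a)\le\Gamma$. Hence $\tau_{\rm rel}\le n^{O(1)}e^{\Gamma n}$.

Since $v_\pi=1/4$ and $v_{\rm asy}\le2\tau_{\rm rel}v_\pi$, both claims follow. ∎

## B Theorems used from the literature

**Doob's inequality.** A square-integrable martingale satisfies $\mathbb E\max_{t\le T}M_t^2\le4\,\mathbb EM_T^2$.

**Independent sums** (see [BLM13]). Let $X$ be a sum of $m$ independent variables.

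- *Chernoff.* If each lies in $[0,b]$, then the events $\{X>2\mathbb EX+b\ell\}$ and $\{\mathbb EX>2X+2b\ell\}$ each have probability at most $e^{-\ell}$. This follows from $\mathbb Ee^{X/b}\le e^{2\mathbb EX/b}$ and $\mathbb Ee^{-X/b}\le e^{-\mathbb EX/(2b)}$.
- *Hoeffding.* If each lies in $[0,b]$, then $\Pr(|X-\mathbb EX|\ge ma)\le2e^{-2ma^2/b^2}$.
- *Bernstein.* If each has variance at most $v$ and lies within $b$ of its mean, then $\Pr(|X-\mathbb EX|\ge ma)\le2\exp(-ma^2/(2v+2ab/3))$.

**Reversible chains** [LP17, Chs. 12–13]. We have $|P^t(x,y)/\pi(y)-1|\le\lambda^t/\pi_{\min}$. If $\lambda_2$ is the largest nontrivial eigenvalue, then $1-\lambda_2$ is the minimum of $\langle u,(I-P)u\rangle_\pi/\mathrm{Var}_\pi u$ over nonconstant $u$.

**The Curie–Weiss gap** [DLP09, Prop. 3.9]. The Glauber dynamics and its magnetization chain have equal absolute spectral gaps, and for both chains $\lambda=\lambda_2$.

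## References

- [AFWZ95] N. Alon, U. Feige, A. Wigderson, D. Zuckerman. Derandomized graph products. *Computational Complexity*, 1995.
- [AKS87] M. Ajtai, J. Komlós, E. Szemerédi. Deterministic simulation in LOGSPACE. *STOC*, 1987.
- [BIMNS20] D. Belomestny, L. Iosipoi, E. Moulines, A. Naumov, S. Samsonov. Variance reduction for Markov chains with application to MCMC. arXiv:1910.03643.
- [BLM13] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford, 2013.
- [CHU20] C. Cousins, S. Haddadan, E. Upfal. Making mean-estimation more efficient using an MCMC trace variance approach: DynaMITE. arXiv:2011.11129.
- [DK12] P. Dellaportas, I. Kontoyiannis. Control variates for estimation based on reversible Markov chain Monte Carlo samplers. *JRSS B*, 2012.
- [DKLR00] P. Dagum, R. Karp, M. Luby, S. Ross. An optimal algorithm for Monte Carlo estimation. *SIAM J. Comput.*, 2000.
- [DLP09] J. Ding, E. Lubetzky, Y. Peres. The mixing time evolution of Glauber dynamics for the mean-field Ising model. *Comm. Math. Phys.*, 2009; arXiv:0806.1906.
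- [Elf52] G. Elfving. Optimum allocation in linear regression theory. *Ann. Math. Statist.*, 1952.
- [GW99] P. Greenwood, W. Wefelmeyer. Reversible Markov chains and optimality of symmetrized empirical estimators. *Bernoulli*, 1999.
- [HG02] S. Henderson, P. Glynn. Approximating martingales for variance reduction in Markov process simulation. *Math. Oper. Res.*, 2002.
- [HK96] G. Huber, S. Kim. Weighted-ensemble Brownian dynamics simulations for protein association reactions. *Biophys. J.*, 1996.
- [HZCU21] S. Haddadan, Y. Zhuang, C. Cousins, E. Upfal. Fast doubly-adaptive MCMC to estimate the Gibbs partition function with weak mixing time bounds. arXiv:2111.07372.
- [JVV86] M. Jerrum, L. Valiant, V. Vazirani. Random generation of combinatorial structures from a uniform distribution. *Theoret. Comput. Sci.*, 1986.
- [LP17] D. Levin, Y. Peres. *Markov Chains and Mixing Times*, 2nd ed. AMS, 2017.
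- [LZ88] T. Lyons, W. Zheng. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque*, 1988.
- [Ney34] J. Neyman. On the two different aspects of the representative method. *JRSS*, 1934.
- [NPSS06] A. Naor, Y. Peres, O. Schramm, S. Sheffield. Markov chains in smooth Banach spaces and Gromov-hyperbolic metric spaces. *Duke Math. J.*, 2006.
- [NRTT24] S. Narayanan, V. Rozhoň, J. Tětek, M. Thorup. Instance-optimality in I/O-efficient sampling and sequential estimation. arXiv:2410.14643.
- [Pau15] D. Paulin. Concentration inequalities for Markov chains by Marton couplings and spectral methods. *Electron. J. Probab.*, 2015.
- [WAS20] R. Webber, D. Aristoff, G. Simpson. A splitting method to reduce MCMC variance. arXiv:2011.13899.
- [WS02] J.-S. Wang, R. Swendsen. Transition matrix Monte Carlo method. *J. Stat. Phys.*, 2002.
- [Xu19] H. Xu. Optimal measurement network of pairwise differences. arXiv:1906.08599.
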